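\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Does the square-root law make Brownian motion necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what the usual evidence for a Brownian component proves when the observed process is an arbitrary semimartingale. The evidence is that a power variation of order $p<2$ scales with the sampling interval as it does for Brownian motion. We show that this scaling holds, for any one $p\in(0,2)$, if and only if the path within the sampling intervals is asymptotically that of a Brownian motion whose volatility is known one step in advance. For $p>1$ the result has a finite-sample form with universal constants, and the cumulative shortfall of the statistic measures, from above and below, the departure from Brownian behavior. We also determine all the scaling laws that semimartingales can obey. None of them implies that there are jumps.
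\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the conclusions that can be drawn from high-frequency data without a model. A process $X$, typically a log-price, is sampled on a fixed time interval. We assume only that it is a semimartingale, which is the restriction that comes from the absence of arbitrage.

Sum the $p$th absolute powers of the increments at lag $\Delta$, and divide by the same sum at lag $k\Delta$. If the size of the increments is proportional to the square root of the lag, this ratio is close to $k^{1-p/2}$. We call this the \emph{square-root law}. A\"{\i}t-Sahalia and Jacod \cite{AJ} turned it into a test for the presence of a Brownian motion, and Todorov and Tauchen \cite{TT10} studied the ratio as a function of $p$. For an It\^o semimartingale whose small jumps resemble those of a stable process, the ratio converges to $k^{1-p/2}$ when a Brownian component is present, and to a smaller number otherwise. In the stock data of \cite{AJ} it approaches the Brownian value once the lag is long enough for microstructure noise to fade.

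Other tests have been developed in \cite{CM,JKL,KLJ,TT14}, separation rates for L\'evy processes are given in \cite{Reiss}, and a multifractal alternative is considered in \cite{DRR}. These results, like the underlying laws of large numbers \cite{Jacod}, start from a model and derive the behavior of a statistic. Comparisons of power variations across scales can also be made path by path, as in \cite{CD}, where they measure roughness and carry no distributional information.

The empirical argument runs in the opposite direction: one sees the square-root law and concludes that Brownian motion is needed. This step rests on the list of alternatives that has been allowed, and there are reasons to doubt it in general. The law involves a single moment of the increments, and only its rate of growth. The Az\'ema martingale \cite{Emery} has moments exactly proportional to $t^{p/2}$, yet it is purely discontinuous and far from Gaussian. Moreover, no uniformly valid test can separate diffusions from general pure jump processes (see \cite{Reiss}, Section 3.1).

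Our main result is that the step is nevertheless correct, for every semimartingale, provided the conclusion is stated at the frequency of observation. Almost surely, the square-root law for one $p\in(0,2)$ is equivalent to the following property. Up to a relative error which tends to zero, the path of $X$ within the sampling intervals is a Brownian path, independent of the past, multiplied by the volatility realized over the preceding interval. Thus conditional normality of returns, local constancy of volatility and negligibility of jumps all follow from one scaling relation. For instance, if the sum of absolute returns is asymptotically multiplied by $\sqrt2$ each time the frequency is doubled, then the ratio of average absolute return to average realized volatility must converge to $\sqrt{2/\pi}$.

Three further results complete this one. For $p\in(1,2)$, the range of the theorems in \cite{AJ}, a fixed number of frequencies suffices for any given accuracy. This yields a finite-sample test whose null hypothesis is that $X$ does not behave like a Brownian model at a given frequency, with no structure imposed on jumps or volatility. Next, when the law holds only approximately, the shortfall of the ratio and the departure from Brownian behavior are of the same order once both are summed over frequencies. A Brownian component in the sense of \cite{AJ} is present exactly when these sums converge. Finally, every scaling law available to a semimartingale, including that of a stable process, is obeyed by a continuous Gaussian martingale. So scaling can establish Brownian behavior without a model, whereas it can never establish jumps.

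The closest earlier results that we know are those of Mertens and Zamir \cite{MZ} and De Meyer \cite{DM98,DM10}, where the normal law emerges for martingales which \emph{maximize} an expected variation under a constraint on their terminal value. Here nothing is maximized, the hypothesis concerns one path, and the variation may be smaller than its maximum by an unbounded factor.

The proof compares the power variation with a functional of the quadratic variation which is monotone in the frequency. Where this functional hardly decreases, the quadratic variation is locally uniform, and the martingale central limit theorem applies. Deducing uniformity at most scales from a monotone quantity is a familiar idea in harmonic analysis and fractal geometry \cite{FKP,Hochman}, and our summability criterion is modeled on the one of Jones \cite{Jones} for rectifiability. Two more steps are needed here. We must pass from most frequencies to all of them. And for $p<1$, where the Burkholder--Davis--Gundy inequality fails for processes with jumps, we need a substitute which involves all coarser frequencies.

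Section \ref{sec:model} gives the setting, Section \ref{sec:results} the results, and Section \ref{sec:ex} two examples which mark their limits. All proofs are in Section \ref{sec:TR}.

\section{The model}\label{sec:model}

Let $X$ be a real-valued semimartingale on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, observed on $[0,1]$. Its characteristics need not be absolutely continuous, and it may jump at fixed times. We decompose its quadratic variation path by path as
\[
d[X,X]_t=\sigma_t^2\,dt+\mbox{a singular measure},\qquad [X,X]_0=0,
\]
and we set
\[
\Omega^+=\{[X,X]_1>0\},\qquad \Omega^W=\Bigl\{\int_0^1\sigma_t^2\,dt>0\Bigr\}.
\]
For an It\^o semimartingale, $\sigma$ is the usual volatility, and $\Omega^W$ is the set on which \cite{AJ} says that the Brownian motion is present.

The asymptotic results require no assumption. For finite-sample statements we need a unit of measurement, since any finite list of observations can be produced by a drift. We write $X\in\mathcal S(A)$ if $X=X_0+M+V$, where $M$ is a martingale, $V$ is adapted and of finite variation, both start at $0$, and
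\[
\Bigl\|[M,M]_1^{1/2}+\int_0^1|dV_t|\Bigr\|_{L^4}\le A .
\]
Every semimartingale is locally of this kind: there are stopping times $\tau_m\uparrow\infty$ such that $X$ stopped just before $\tau_m$ belongs to some $\mathcal S(A_m)$; see \cite{Protter}, Section V.2.

\section{The results}\label{sec:results}

We fix an integer $k\ge2$ and a power $p\in(0,2)$, and we write
\[
q=p/2,\qquad \Delta_n=k^{-n},\qquad \Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}.
\]
Sums over $i$ run from $1$ to $k^n$, and $m_p$ is the $p$th absolute moment of $\mathcal N(0,1)$. Constants $K$ depend only on $(p,k)$, and $K_\eps$ also on $\eps$. They never depend on $X$, and they may change from line to line.

\subsection{The hypothesis of Brownian behavior}

A Brownian model for the data at lag $\Delta_n$ chooses a volatility at the start of each sampling interval, and then draws a new Brownian path.

\begin{definition}
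A \emph{Brownian scheme} consists of the following objects, for each $n$, on an extension of the probability space:
\begin{itemize}
\item[(a)] a discrete filtration $(\mathcal G_i^n)_i$ with $\mathcal F_{i\Delta_n}\subset\mathcal G_i^n$;
\item[(b)] $\mathcal G_{i-1}^n$-measurable variables $s_i^n\ge0$, with $\sup_{n,i}s_i^n<\infty$ almost surely;
\item[(c)] standard Brownian motions $(W^{n,i}_t)_{t\le1}$, where $W^{n,i}$ is $\mathcal G_i^n$-measurable and independent of $\mathcal G_{i-1}^n$.
\end{itemize}
Its absolute and relative errors are
\[
N_n=\sum_i\sup_{t\le1}\bigl|X_{(i-1+t)\Delta_n}-X_{(i-1)\Delta_n}-s_i^nW_t^{n,i}\bigr|^p,
\qquad \mathcal E_n=\frac{N_n}{\sum_i|\Delta_i^nX|^p}.
\]
\end{definition}

Brownian behavior at lag $\Delta_n$ means that $\mathcal E_n$ is small. Because of the supremum, this controls highs, lows and all other Lipschitz functionals of the path between observation times, as well as the returns.

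\subsection{The building blocks}

The power variation, the ratio of \cite{AJ} without truncation, and the shortfall of that ratio are
\[
B_n=B_n(p)=\sum_i|\Delta_i^nX|^p,\qquad S_n=\frac{B_n}{B_{n-1}},\qquad \delta_n=\log\frac{k^{1-q}}{S_n}.
\]
We always have $B_n\ge B_{n-1}/k$, so these are well defined for all large $n$, almost surely on $\Omega^+$.

Let $v_i^n=\Delta_i^n[X,X]$, with $v_i^n=0$ for $i\le0$, and $Q_n=\sum_i(v_i^n)^q$. We use two more measures of departure from Brownian behavior:
\begin{align*}
\eta_n&=\frac1{Q_n}\sum_i\bigl((v_i^n)^{q/2}-(v_{i-1}^n)^{q/2}\bigr)^2,\\
\Gamma_n&=\int_{\mathbb R}\Bigl|\sum_i\frac{(v_{i-1}^n)^q}{Q_n}\Bigl(e^{\ii\xi\Delta_i^nX/\sqrt{v_{i-1}^n}}-e^{-\xi^2/2}\Bigr)\Bigr|^2e^{-\xi^2}\,d\xi,
\end{align*}
where the terms of $\Gamma_n$ with $v_{i-1}^n=0$ are zero. The first is the error made in forecasting volatility by its last value. The second is a weighted version of the normality statistic of Epps and Pulley \cite{EP}, applied to returns standardized by that forecast. We set $\mathcal E_n=\infty$ if $B_n=0$, and $\eta_n=\Gamma_n=\infty$ if $Q_n=0$.

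\subsection{The square-root law characterizes Brownian behavior}

\begin{theorem}\label{T1}
Let $X$ be any semimartingale and $p\in(0,2)$. There is a Brownian scheme with $s_i^n=\sqrt{v_{i-1}^n}$ such that, almost surely on $\Omega^+$, the following properties are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\liminf_nS_n\ge k^{1-p/2}$;
\item[\textup{(ii)}] $S_n\to k^{1-p/2}$;
\item[\textup{(iii)}] $\eta_n\to0$;
\item[\textup{(iv)}] $\mathcal E_n\to0$.
\end{itemize}
They hold almost surely on $\Omega^W$, and they imply $B_n/Q_n\to m_p$. For every other Brownian scheme, \textup{(iv)} still implies \textup{(ii)}, almost surely on $\Omega^+$.
\end{theorem}

The validity of (ii) on $\Omega^W$ is the classical direction. The main content is that (i) implies (iv).

\begin{remark}\label{R1}
The error $\mathcal E_n$ weights each period according to its contribution to $B_n$. This cannot be avoided, since (ii) holds when $X$ is Brownian on $[0,1/2]$ and arbitrary afterwards. The weight is well spread, however. Localization, Burkholder's inequality and the Borel--Cantelli lemma give $B_n(2)=O(n)$ almost surely. Under (i), H\"older's inequality then shows that at least $k^{n-o(n)}$ intervals are needed to carry half of $B_n$.
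\end{remark}

\begin{remark}
Suppose that the increments at lag $\Delta_n$ are truncated at a level $u_n\ge\Delta_n^\varpi$, with $\varpi<1/2$. This removes at most $u_n^{p-2}B_n(2)$ from $B_n$, which is exponentially smaller than $k^{n(1-q)}$. If either version of $B_n$ satisfies (i), the two are therefore asymptotically equivalent, and Theorem \ref{T1} holds for the truncated ratio. In \cite{AJ} the numerator and the denominator share one cutoff. That statistic converges to $k^{1-p/2}$ under (ii). For the converse, one should also check that the truncation removes a vanishing fraction of both sums, which is observable.
\end{remark}

\subsection{Testing with finitely many frequencies}

For $X\in\mathcal S(A)$, integers $n\ge m\ge1$ and $L>0$, consider the critical region
\[
C_{n,m}=\{B_{n-m}\ge LA^p\}\cap\bigl\{S_l\ge k^{1-p/2}-m^{-2}\mbox{ for all }n-m<l\le n+m\bigr\}.
\]

\begin{theorem}\label{T2}
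Let $p\in(1,2)$. There is a sequence $\eps_m\to0$ in $(0,\infty]$, depending only on $(p,k)$, with the following property. Every $X\in\mathcal S(A)$ has a Brownian scheme with $s_i^n=\sqrt{v_{i-1}^n}$ such that, for all $n\ge m\ge1$ and $L>0$,
\[
\PP\bigl(C_{n,m}\cap\{\mathcal E_n+\eta_n+\Gamma_n>\eps_m\}\bigr)\le Km^3/L^2 .
\]
\end{theorem}

So $C_{n,m}$ is a critical region for the null hypothesis ``$X$ is not $\eps_m$-close to Brownian behavior at lag $\Delta_n$.'' As in \cite{AJ}, the hypothesis is a set of outcomes, and the probability of rejecting it while it holds is bounded uniformly over $\mathcal S(A)$. By Theorem \ref{T1}, the test rejects for all large $n$, almost surely on $\Omega^W$.

\begin{remark}
Theorem \ref{T2} also gives the converse for convergence in probability, the mode used in \cite{AJ}. Let $p\in(1,2)$, and suppose that $S_n\to k^{1-q}$ in probability on a subset of $\Omega^+$. Since $\log S_l$ is bounded below, averaging over $l$ shows that $B_n\ge k^{n(1-q)/2}$ with probability tending to one on that set. Take $L=n$, localize with $A=n$, and let $n$ and then $m$ tend to infinity. It follows that $\mathcal E_n+\eta_n+\Gamma_n\to0$ in probability on that set.
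\end{remark}

\subsection{Measuring the departure from Brownian behavior}

The numbers $\eps_m$ come from a compactness argument and are not explicit. After summing over frequencies we obtain the exact order of magnitude for $\eta+\Gamma$.

\begin{theorem}\label{T3}
Let $p\in(1,2)$ and $X\in\mathcal S(A)$. There are variables $R_l\ge0$ with $\|R_l\|_{L^2}\le KA^p$ such that, almost surely, for all $j<j'$ with $B_j>0$ and $\sum_{l=j}^{j'}R_l/B_l\le1$,
\[
\frac1K\sum_{l=j+1}^{j'}(\eta_l+\Gamma_l)-K\ \le\ \sum_{l=j+1}^{j'}\delta_l\ \le\ K\sum_{l=j+1}^{j'}\eta_l+K .
\]
\end{theorem}

The condition on $R_l/B_l$ only asks that the power variations be large compared with $A^p$. It holds for all large $j$ when they grow geometrically.

\begin{corollary}\label{C1}
Let $X$ be any semimartingale and $p\in(1,2)$. Almost surely on $\Omega^+$:
\begin{itemize}
\item[\textup{(a)}] the sets $\Omega^W$, $\{\sum_l\delta_l\mbox{ converges}\}$ and $\{\sum_l(\eta_l+\Gamma_l)<\infty\}$ coincide;
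\item[\textup{(b)}] if $n^{-1}\log_kB_n\to1-p/\beta$ for some $\beta>p$, then $\beta\le2$, and all limit points of $n^{-1}\sum_{l\le n}(\eta_l+\Gamma_l)$ lie between $(2-\beta)/K$ and $K(2-\beta)$.
\end{itemize}
\end{corollary}

In a model with stable-like jumps, the number $\beta$ in (b) is the activity index. Part (b) gives it a meaning outside such models: $2-\beta$ is, up to universal constants, the average departure from Brownian behavior.

\begin{remark}
The $v_i^n$ are not observed, but they may be replaced by realized variances in Theorems \ref{T2} and \ref{T3}. If $\Delta_N$ is the finest available lag, the step process $X_{\Delta_N\lfloor t/\Delta_N\rfloor}$ belongs to $\mathcal S(KA)$ for the discretized filtration, by Burkholder's inequality. It has the same $B_l$ as $X$ for $l\le N$, and its quadratic variation is the realized variance of $X$.
\end{remark}

\begin{remark}
We do not treat microstructure noise. Note, however, that the ratios reported in \cite{AJ} exceed $k^{1-p/2}$ at the highest frequencies. By Theorem \ref{T1}, no semimartingale can keep up an excess of fixed size as the frequency increases, and Theorem \ref{T3} bounds the cumulative excess $-\sum\delta_l$ by a universal constant.
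\end{remark}

\subsection{The other scaling laws}

We say that a path has \emph{signature} $\tau$ if $n^{-1}\log_kB_n(p)\to\tau(p)$ for all $p\in(0,2)$. Then $k^{\tau(p)}$ is the limit of the geometric mean of the ratios. Brownian motion has signature $1-p/2$, and a symmetric $\beta$-stable process has signature $(1-p/\beta)^+$.

\begin{theorem}\label{T4}
For a function $\tau$ on $(0,2)$, the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] some semimartingale has signature $\tau$ on a subset of $\Omega^+$ of positive probability;
\item[\textup{(ii)}] $\tau$ is convex and $0\le\tau(p)\le1-p/2$;
\item[\textup{(iii)}] there exist a continuous Gaussian martingale and a purely discontinuous It\^o martingale, both with $\PP(\Omega^+)=1$, which have signature $\tau$ almost surely.
\end{itemize}
\end{theorem}

This is a counterpart for semimartingales of known solutions to inverse problems for multifractal measures \cite{Barral}. It shows that reading a low value of $S_n$ as evidence of jumps depends on the assumption of absolutely continuous characteristics.

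\section{Two examples}\label{sec:ex}

\begin{example}
The semimartingale property cannot be dropped. Take $k=4$ and $X_1-X_0=1$, and split each increment $x$ recursively into $(-x/2,x/2,x/2,x/2)$. This gives Kiesswetter's continuous function, for which $S_n=4^{1-p/2}$ for all $n$ and $p$. All its increments are equal to $\pm\sqrt{\Delta_n}$.
\end{example}

\begin{example}
The conclusion of Theorem \ref{T1} cannot be strengthened to ``we are in $\Omega^W$.'' Let $X$ be the symmetric pure jump L\'evy process with L\'evy measure $|x|^{-3}(\log|x|)^{-2}1_{\{|x|<1/2\}}dx$, a standard example of attraction to the normal law at small times \cite{DoM}. The subordinator $[X,X]$ has L\'evy measure $4y^{-2}(\log y)^{-2}dy$ on $(0,1/4)$.

Put $b=4\Delta_n/|\log\Delta_n|$. The jumps of $[X,X]$ smaller than $b$ contribute to $v_i^n$ a term with mean $b(1+o(1))$ and variance $O(b^2/n)$. The others contribute a term with $q$th moment $O(b^q/n)$. Hence $\E|v_i^n-b|^q=o(b^q)$. The sum $\sum_i|v_i^n-b|^q$ has variance $O(k^{n(1-p)^+})$, so it is $o(k^nb^q)$ almost surely, and $\eta_n\to0$. Thus (i)--(iv) hold although $\PP(\Omega^W)=0$. Corollary \ref{C1}(a) says what is missing: the errors vanish, but they are not summable.
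\end{example}

\section{Technical results}\label{sec:TR}

We call $((i-1)\Delta_n,i\Delta_n]$ the $i$th \emph{cell} of level $n$, and we drop the superscript $n$ when it is fixed. BDG stands for the Burkholder--Davis--Gundy inequalities, including their version for convex functions of moderate growth (\cite{DeM}, Chapter VII). We often use
\begin{equation}\label{elem}
\bigl||x|^p-|y|^p\bigr|\le\gamma|y|^p+K_\gamma|x-y|^p,\qquad\gamma>0 .
\end{equation}

\subsection{The quadratic variation across frequencies}

This subsection is deterministic. For a finite nonzero measure $\nu$ on $(0,1]$, let $f_n$ be equal to $\nu(I)/\Delta_n$ on each cell $I$ of level $n$, and to $0$ outside $(0,1]$. Set
\[
h_n=\int f_n^q\,dt,\qquad G(\nu)=\sum_{l\ge1}k^{-l}(1-h_l/h_0),\qquad G(0)=0 .
\]
Since $y^q$ is concave and subadditive,
\begin{equation}\label{mono}
k^{q-1}h_{n-1}\le h_n\le h_{n-1},
\end{equation}
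and $0\le G\le1$. The function $\Psi(y)=1+q(y-1)-y^q$ satisfies
\begin{equation}\label{Psi}
\begin{aligned}
|y-1|^2\wedge|y-1|&\le K\Psi(y)&&\mbox{for }y\ge0,\\
\Psi(y)/K\le(y^{q/2}-1)^2&\le K\Psi(y)&&\mbox{for }0\le y\le k .
\end{aligned}
\end{equation}

\begin{lemma}\label{L1}
If $\nu$ is a probability measure and $l\ge1$, then
\[
\sup_{t\le1}|\nu((0,t])-t|\le k^{-l}+K\sqrt{k^lG(\nu)},\qquad \sum_t\nu(\{t\})^2\le KG(\nu).
\]
\end{lemma}

\begin{proof}
We have $\int_0^1\Psi(f_l)=1-h_l\le1\wedge k^lG(\nu)$, so $\int_0^1|f_l-1|\le K\sqrt{k^lG(\nu)}$ by (\ref{Psi}). This gives the first bound at multiples of $k^{-l}$, and monotonicity gives it in between.

On a cell which contains an atom of size at least $2k^{-l}$ we have $f_l\ge2$, hence $f_l\le K\Psi(f_l)$. Such atoms therefore have total mass at most $K(1-h_l)$. Multiply by $k^{-l}$, sum over $l$, and use $\sum_{l\ge1}k^{-l}1_{\{2k^{-l}\le x\}}\ge x/(2k)$ for $0<x\le1$.
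\end{proof}

From now on $h_n$ refers to $\nu=d[X,X]$, on $\Omega^+$. Then
\begin{equation}\label{hlim}
h_n=\Delta_n^{1-q}Q_n\ \downarrow\ \int_0^1|\sigma_t|^p\,dt,
\end{equation}
because $f_n\to\sigma^2$ almost everywhere and $f_n^q$ is bounded in $L^{1/q}$. Let $G_i$ be the value of $G$ for the restriction of $\nu$ to the $i$th cell of level $n$, rescaled to $(0,1]$. With $\theta=k^{-q}$, set
\begin{gather*}
D_0=h_0,\qquad D_l=h_{l-1}-h_l,\qquad e_n=\frac1{h_n}\sum_{l\ge0}\theta^{|l-n|}D_l,\\
U_n=\sum_i\bigl((v_i^{q/2}-v_{i-1}^{q/2})^2+v_i^qG_i\bigr).
\end{gather*}
Outside $\Omega^+$ we put $e_n=0$.

\begin{lemma}\label{L2}
On $\Omega^+$ the following hold.
\begin{itemize}
\item[\textup{(a)}] $D_n\le K\eta_nh_n$ for $n\ge1$, and $U_n+v_{k^n}^q\le Ke_nQ_n$. In particular $\eta_n\le Ke_n$.
\item[\textup{(b)}] The properties $h_n/h_{n-1}\to1$, $e_n\to0$ and $\eta_n\to0$ are equivalent.
\item[\textup{(c)}] If $p>1$ and $j\le n\le j'$, then
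\[
\sum_{l=j}^{j'}e_l\le K+K\log\frac{h_j}{h_{j'}},\qquad
e_n\le K\log\frac{h_j}{h_{j'}}+Kk^{(1-p)((n-j)\wedge(j'-n))}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\phi_l=f_l^{q/2}$ and $\phi_{-1}=0$, with norms taken in $L^2(\mathbb R)$. For $l\ge1$ we have $f_l\le kf_{l-1}$ and $D_l=\int f_{l-1}^q\Psi(f_l/f_{l-1})$. So (\ref{Psi}) gives
\[
D_l/K\le\|\phi_l-\phi_{l-1}\|^2\le KD_l ,
\]
which is also true for $l=0$. On a cell of level $n-1$, the value of $\phi_{n-1}$ lies between the smallest and the largest of the $k$ values of $\phi_n$. Thus $|\phi_n-\phi_{n-1}|$ is bounded by the sum of the $k-1$ absolute differences between consecutive values, and $D_n\le K\eta_nh_n$ follows.

If $\psi$ is constant on the cells of level $l\le n$ and vanishes outside $(0,1]$, then $\|\psi-\psi(\cdot-\Delta_n)\|^2\le4k^{l-n}\|\psi\|^2$. We apply this to each $\phi_l-\phi_{l-1}$ and use the Cauchy--Schwarz inequality, with $\theta>1/k$:
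\[
\Delta_n^{1-q}(\eta_nQ_n+v_{k^n}^q)=\|\phi_n-\phi_n(\cdot-\Delta_n)\|^2
\le K\Bigl(\sum_{l\le n}\sqrt{k^{l-n}D_l}\Bigr)^2\le Ke_nh_n .
\]
Finally, $\sum_iv_i^qG_i=Q_n\sum_{l\ge1}k^{-l}(1-h_{n+l}/h_n)\le Ke_nQ_n$.

(b) By (a), it is enough to deduce $e_n\to0$ from $h_n/h_{n-1}\to1$. For small $\gamma>0$ and all $l,n$ beyond some $l_0$, we have $D_l\le\gamma h_l\le\gamma(1+\gamma)^{(n-l)^+}h_n$. Also $\theta^n/h_n\to0$. Hence $\limsup e_n\le K\gamma$.

(c) Put $x_0=1$ and $x_l=\log(h_{l-1}/h_l)$. By (\ref{mono}), the $x_l$ are bounded, and $D_l\le Kx_lh_l\le Kx_lk^{(1-q)(n-l)^+}h_n$. Since $\theta\le\theta k^{1-q}=k^{1-p}<1$, we get $e_n\le K\sum_lk^{(1-p)|l-n|}x_l$. Both bounds follow by separating the indices $j<l\le j'$ from the others.
\end{proof}

When $p<1$, the compensator of rare large jumps can contribute much more to $B_n$ than the jumps themselves contribute to $Q_n$. Such jumps are visible at coarser levels, and the next lemma accounts for them there. Define the predictable scales
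\begin{equation}\label{lambda}
\lambda_i=k^{-n}\vee\max_{0\le l\le n}k^{-l}\sqrt{v_{i-k^l}+\cdots+v_{i-1}} .
\end{equation}

\begin{lemma}\label{L3}
If $p<1$, then for every integer $L\ge0$,
\begin{gather*}
\sum_i\lambda_i^p\le K(1+e_n)Q_n+k^{n(1-p)},\\
\sum_i\lambda_i^{p-1}\sqrt{v_i}\,1_{\{\sqrt{v_i}>k^L\lambda_i\}}\le K(\theta^L+e_n)Q_n+Kk^{n(1-p)}[X,X]_1^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
The claims are trivial outside $\Omega^+$. On $\Omega^+$, writing $h_{n-l}=h_n+\sum_{n-l<j\le n}D_j$, we find
\begin{equation}\label{tail}
\sum_{l=L}^nk^{l(1-p)}Q_{n-l}=Q_n\sum_{l=L}^n\theta^l\frac{h_{n-l}}{h_n}\le K(\theta^L+e_n)Q_n .
\end{equation}
The $k^l$ cells preceding cell $i$ are covered by its ancestor of level $n-l$ and the left neighbor of that ancestor. Hence $\sum_i(v_{i-k^l}+\cdots+v_{i-1})^q\le2k^lQ_{n-l}$, and the first claim follows from (\ref{tail}) with $L=0$.

For $l<n$ let $\mathcal I_l=\{i:k^l<\sqrt{v_i}/\lambda_i\le k^{l+1}\}$, and let $\mathcal I_n=\{i:\sqrt{v_i}/\lambda_i>k^n\}$. If $i\in\mathcal I_l$, then $v_i>v_{i-k^l}+\cdots+v_{i-1}$. So, within a cell $I$ of level $n-l$, the accumulated mass at least doubles at each index of $\mathcal I_l$. Read from right to left, the corresponding $v_i$ are bounded by $\nu(I)$, $\nu(I)/2$, $\nu(I)/4$, and so on. For $l<n$ this gives
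\[
\sum_{i\in\mathcal I_l}\lambda_i^{p-1}\sqrt{v_i}\le k^{(l+1)(1-p)}\sum_{i\in\mathcal I_l}v_i^q\le Kk^{l(1-p)}Q_{n-l}.
\]
For $l=n$ it gives $\sum_{i\in\mathcal I_n}\sqrt{v_i}\le K[X,X]_1^{1/2}$, and we use $\lambda_i^{p-1}\le k^{n(1-p)}$. We conclude with (\ref{tail}).
\end{proof}

\subsection{A single sampling interval}

Let $r=p\vee1$. In this subsection $Y=M+V$ is a process on $[0,1]$, where $M$ is a martingale, $V$ is adapted with total variation $a$, and $M_0=V_0=0$. With $w=[Y,Y]_1$ and a constant $v\ge0$, put
\begin{equation}\label{cost}
c=(w^{r/4}-v^{r/4})^2+w^{r/2}G(d[Y,Y])+a^r ,
\end{equation}
and suppose that $\E c<\infty$. Note that $|[Y,Y]_t^{1/2}-[M,M]_t^{1/2}|\le a$.

\begin{lemma}\label{L4}
For every $\eps>0$,
\[
\inf\E\sup_{t\le1}|Y_t-\sqrt v\,W_t|^r\le\eps v^{r/2}+K_\eps\E c,
\]
where the infimum is over all couplings of $Y$ with a standard Brownian motion $W$.
\end{lemma}

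\begin{proof}
By BDG, every coupling has cost at most $K(v^{r/2}+\E c)$. This settles the case $v=0$, and by scaling we may take $v=1$. It also settles the case where $\E c$ exceeds any fixed positive number. It remains to show that the infimum tends to $0$ along any sequence $Y^m=M^m+V^m$ with $\E c_m\to0$.

Along such a sequence, $w_m^{r/4}\to1$ in $L^2$, $a_m\to0$ in $L^r$, and $G(d[Y^m,Y^m])\to0$ in probability. By Lemma \ref{L1}, $[M^m,M^m]_t\to t$ uniformly on $[0,1]$ in probability. Moreover the variables $[M^m,M^m]_1^{r/2}$ are uniformly integrable. The largest jump of $M^m$ therefore tends to $0$ in $L^1$. These conditions on the brackets and on the largest jump imply that $M^m$ converges in law to $W$ (\cite{EK}, Theorem 7.1.4), and then so does $Y^m$.

By the de la Vall\'ee-Poussin criterion, there is a convex increasing function $\Phi$ of moderate growth, with $\Phi(x)/x\to\infty$, such that $\E\Phi([M^m,M^m]_1^{r/2})$ is bounded. BDG applied with $\Phi(x^r)$ shows that the variables $\sup_t|M_t^m|^r$ are uniformly integrable, and the same holds for $Y^m$. Skorokhod's representation gives couplings which converge almost surely, and uniformly in $t$ because $W$ is continuous. They therefore converge in $L^r$.
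\end{proof}

\begin{lemma}\label{L5}
If $p>1$ and $v>0$, then
\[
\bigl|\E e^{\ii\xi Y_1/\sqrt v}-e^{-\xi^2/2}\bigr|\le\kappa(\xi)\sqrt{\E c/v^q},\qquad
\kappa(\xi)=K(1+|\xi|^3)e^{\xi^2/4}.
\]
\end{lemma}

\begin{proof}
We may take $v=1$ and $\E c\le1$. Let $T=\inf\{t:[Y,Y]_t>3/2\}$ and
\[
Z_t=\exp\bigl(\ii\xi Y_t+\tfrac12\xi^2([Y,Y]_t-1)\bigr),\qquad
Z'=Z_0+\ii\xi\int_0^{T\wedge1}Z_{t-}\,dY_t .
\]
The integrand is bounded by $e^{\xi^2/4}$, so $|\E Z'-e^{-\xi^2/2}|\le\kappa(\xi)\E a\le\kappa(\xi)\sqrt{\E c}$. By It\^o's formula, $Z_t-Z_0-\ii\xi\int_0^tZ_{s-}dY_s$ is the sum over $s\le t$ of $Z_{s-}(e^{\ii z+z^2/2}-1-\ii z)$, with $z=\xi\Delta Y_s$. We have $|e^{\ii z+z^2/2}-1-\ii z|\le K|z|^3e^{z^2/2}$. Hence each term with $[Y,Y]_s\le3/2$ is bounded by $\kappa(\xi)|\Delta Y_s|^3$.

On $\{w\le3/2\}$, Lemma \ref{L1} gives $\sum|\Delta Y_s|^3\le(w\sum|\Delta Y_s|^4)^{1/2}\le K\sqrt c$, and also $|w-1|\le K\sqrt c$. Therefore $|e^{\ii\xi Y_1}-Z'|\le\kappa(\xi)\sqrt c$. On $\{w>3/2\}$, we use the formula up to $T-$ and bound the last jump by $\sqrt w$. This gives $|e^{\ii\xi Y_1}-Z'|\le\kappa(\xi)\sqrt w$, and $\sqrt w\le w^q\le Kc$ on this set. Taking expectations finishes the proof.
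\end{proof}

\subsection{The behavior of $B_n$}

\begin{proposition}\label{P1}
Let $X\in\mathcal S(A)$. There are a Brownian scheme with $s_i^n=\sqrt{v_{i-1}^n}$, and variables $R_n\ge0$ with $\|R_n\|_{L^2}\le KA^pk^{n(1-p)^+}$, such that almost surely, for all $n$ and $\eps>0$,
\begin{equation}\label{key}
N_n+|B_n-m_pQ_n|\le(\eps+K_\eps e_n)Q_n+K_\eps R_n .
\end{equation}
If $p>1$ we also have
\begin{equation}\label{key2}
B_n\le K(Q_n+R_n),\qquad Q_n\le K(B_n+R_n),\qquad \Gamma_n\le K(e_n+R_n/Q_n)\ \mbox{ on }\Omega^+ .
\end{equation}
\end{proposition}

\begin{proof}
By scaling we take $A=1$. Fix $n$.

\emph{Step} (1) We construct the scheme. Let $Y^i_t=X_{(i-1+t)\Delta_n}-X_{(i-1)\Delta_n}$, let $a_i$ be the variation of $V$ on cell $i$, and let $c_i$ be (\ref{cost}) for $Y^i$ with $v=v_{i-1}$. Lemmas \ref{L4} and \ref{L5} apply under the conditional law, given $\mathcal F_{(i-1)\Delta_n}$, of the two components of $Y^i$.

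Choose an optimal coupling of the conditional law of $Y^i$ with the law of $\sqrt{v_{i-1}}\,W$, for the cost in Lemma \ref{L4}. This cost is continuous on the product of the Skorokhod space and $C([0,1])$. For a continuous nonnegative cost on Polish spaces, an optimal coupling can be chosen as a measurable function of the marginals (\cite{Villani}, Corollary 5.22). With an additional independent uniform variable we draw $W^{n,i}$ from this coupling, given $Y^i$; if $v_{i-1}=0$ we draw it independently. Let $\mathcal G_i$ be generated by $\mathcal F_{i\Delta_n}$ and the first $i$ uniform variables, and write $\E_i$ for conditional expectation given $\mathcal G_i$. This defines a Brownian scheme, and $\zeta_i=\sup_t|Y_t^i-\sqrt{v_{i-1}}\,W_t^{n,i}|$ satisfies, for all $\eps>0$,
\begin{equation}\label{cond}
\E_{i-1}\zeta_i^r\le\eps v_{i-1}^{r/2}+K_\eps\E_{i-1}c_i .
\end{equation}

\emph{Step} (2) We collect the sampling errors. Let $\chi_i$ be any one of $\zeta_i^r$, $c_i$, $v_i^{r/2}$, $a_i^r$ and $|\Delta_i^nX|^r$. By BDG and since $1\le r<2$,
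\[
\E\sum_i\chi_i^2\le K\E\sum_i(v_i^r+a_i^{2r})\le K .
\]
The weights $\lambda_i^{p-r}$ are predictable and bounded by $k^{n(1-p)^+}$, and they equal $1$ when $p\ge1$. So the martingale sums $\sum_i\lambda_i^{p-r}(\chi_i-\E_{i-1}\chi_i)$ have $L^2$ norm at most $Kk^{n(1-p)^+}$. Since $\sum_iv_i^p\le k^{n(1-p)^+}[X,X]_1^p$, the same is true of
\[
\sum_iv_{i-1}^q\bigl(|W_1^{n,i}|^p-m_p\bigr)\quad\mbox{and}\quad
\sum_iv_{i-1}^q\bigl(e^{\ii\xi Y_1^i/\sqrt{v_{i-1}}}-\E_{i-1}e^{\ii\xi Y_1^i/\sqrt{v_{i-1}}}\bigr),
\]
the latter being viewed as an element of $L^2(e^{-\xi^2}d\xi)$. We define $R_n$ as the sum of the norms of these seven sums, plus $k^{n(1-p)^+}(1+[X,X]_1^{1/2}+\int_0^1|dV|)^r$.

\emph{Step} (3) We bound $N_n$. If $p\ge1$, then $\sum_ic_i\le U_n+R_n$. Summing (\ref{cond}) and using Lemma \ref{L2}(a) gives the bound on $N_n$ in (\ref{key}).

Now let $p<1$ and $\gamma>0$. We have $\zeta_i^p\le(\gamma\lambda_i)^p+(\gamma\lambda_i)^{p-1}\zeta_i$ and $\sqrt{v_{i-1}}\le\lambda_i$. So (\ref{cond}) with $\eps=\gamma$ yields
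\[
N_n\le2\gamma^p\sum_i\lambda_i^p+K_\gamma\Bigl(\sum_i\lambda_i^{p-1}c_i+R_n\Bigr).
\]
For $x\ge y\ge0$ we have $x^{1/4}-y^{1/4}\le p^{-1}x^{(1-p)/4}(x^{p/4}-y^{p/4})$. Hence, if $\sqrt{v_i}\le k^L\lambda_i$, the variable $\lambda_i^{p-1}(c_i-a_i)$ is at most $Kk^L$ times the $i$th term of $U_n$. Otherwise $v_i>v_{i-1}$, and $c_i-a_i\le2\sqrt{v_i}$. Lemmas \ref{L2}(a) and \ref{L3} then give
\[
N_n\le K\gamma^p(1+e_n)Q_n+K_\gamma(k^Le_n+\theta^L)Q_n+K_\gamma R_n .
\]
We obtain the desired bound by choosing first $\gamma$ small and then $L$ large.

\emph{Step} (4) By Step (2) and Lemma \ref{L2}(a), the sum $\widetilde B_n=\sum_iv_{i-1}^q|W_1^{n,i}|^p$ differs from $m_pQ_n$ by at most $Ke_nQ_n+R_n$. By (\ref{elem}), $|B_n-\widetilde B_n|\le\gamma\widetilde B_n+K_\gamma N_n$. Together with Step (3), this proves (\ref{key}).

If $p>1$, BDG and Doob's inequality show that $\E_{i-1}(|\Delta_i^nX|^p+a_i^p)$ and $\E_{i-1}(v_i^q+a_i^p)$ are within a factor $K$ of each other. With Step (2), this gives the first two bounds in (\ref{key2}). Finally, Lemma \ref{L5} and the Cauchy--Schwarz inequality yield
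\[
Q_n\sqrt{\Gamma_n}\le R_n+K\sum_i\bigl(v_{i-1}^q\E_{i-1}c_i\bigr)^{1/2}\le R_n+K\bigl(Q_n(e_nQ_n+R_n)\bigr)^{1/2}.
\]
Since $\Gamma_n\le K$ on $\Omega^+$, the third bound follows.
\end{proof}

\subsection{From most frequencies to all frequencies}

Inequality (\ref{key}) identifies $B_n$ only at levels where $e_n$ is small. The next lemma shows that, under the square-root law, all large levels are of this kind.

\begin{lemma}\label{L6}
Let $h_n$ and $e_n$ be as above, on $\Omega^+$. Let $g_n\ge0$ be eventually positive and satisfy
\[
|g_n-h_n|\le\eps h_n+K_\eps(e_nh_n+r_n)\qquad\mbox{for all }n\ge0,\ \eps>0,
\]
where $r_n=O(\rho_0^n)$ for some $\rho_0<1$. If $\liminf g_n/g_{n-1}\ge1$, then $h_n/h_{n-1}\to1$.
\end{lemma}

\begin{proof}
For $\rho\in(\rho_0\vee\sqrt\theta,1)$ put $H_n=\sum_{l\le n}\rho^{n-l}h_l$. Summation by parts gives
\begin{equation}\label{Fn}
F_n:=h_n+\sum_{l\le n}\rho^{n-l}D_l=(\rho^{-1}-1)(H_n-h_n)+2\rho^nh_0 .
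\end{equation}
Exchanging sums in the definition of $e_l$, and using $\theta/\rho\le\sqrt\theta$ and $\sum_{l>n}D_l\le h_n$, we get
\begin{equation}\label{esum}
\sum_{l\le n}\rho^{n-l}e_lh_l+\sum_{l>n}e_lh_l\le KF_n ,
\end{equation}
with $K$ independent of $\rho$. The hypothesis on $g$ implies $\rho^n=o(g_n)$ and, for each fixed $m$,
\[
\sum_{l\le n}\rho^{n-l}g_l\le\frac{(1+o(1))g_n}{1-\rho},\qquad \sum_{l=n+1}^{n+m}g_l\ge(1-o(1))mg_n .
\]

Fix $\eps<1/4$. Multiply $h_l\le g_l+\eps h_l+K_\eps(e_lh_l+r_l)$ by $\rho^{n-l}$ and sum over $l\le n$. For $\rho$ close enough to $1$, (\ref{Fn}) and (\ref{esum}) give
\[
(1-2\eps)H_n\le\frac{(1+o(1))g_n}{1-\rho}.
\]
Since $h$ is nonincreasing, $H_n\ge h_n(1-\rho^{n+1})/(1-\rho)$. Hence $\limsup h_n/g_n\le1/(1-2\eps)$. Also, by (\ref{Fn}), $F_n\le Kg_n$ for large $n$.

Next sum $g_l\le(1+\eps)h_l+K_\eps(e_lh_l+r_l)$ over $n<l\le n+m$. By (\ref{esum}),
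\[
(1-o(1))mg_n\le(1+\eps)mh_n+K_\eps g_n .
\]
Letting $n$ and then $m$ tend to infinity gives $\liminf h_n/g_n\ge1/(1+\eps)$. As $\eps$ is arbitrary, $h_n/g_n\to1$. Thus $\liminf h_n/h_{n-1}\ge1$, and we conclude with (\ref{mono}).
\end{proof}

\subsection{Proof of the theorems}

We put $g_n=\Delta_n^{1-q}B_n/m_p$, so that $\delta_n=\log(g_{n-1}/g_n)$ and $g_n/h_n=B_n/(m_pQ_n)$.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step} (1) Choose $m(n)\to\infty$ so slowly that $A_{m(n)}\le n$ for large $n$. At level $n$, use the Brownian motions which Proposition \ref{P1} attaches to $X$ stopped just before $\tau_{m(n)}$. Almost surely, for all large $n$, the stopped process equals $X$ on $[0,1]$, and $R_n\le n^3k^{n(1-p)^+}$ by the Borel--Cantelli lemma. After enlarging finitely many $R_n$, we have (\ref{key}) for $X$ and all $n$. Since $(1-p)^+<1-q$, the sequence $r_n=\Delta_n^{1-q}R_n$ is exponentially small.

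Property (i) says that $\liminf g_n/g_{n-1}\ge1$. By Lemmas \ref{L6} and \ref{L2}(b), it implies (iii). Conversely, (iii) gives $e_n\to0$ and $h_n/h_{n-1}\to1$, hence $R_n/Q_n=r_n/h_n\to0$. Then (\ref{key}) shows that $N_n/Q_n\to0$ and $B_n/Q_n\to m_p$, which gives (iv) and (ii). Clearly (ii) implies (i). On $\Omega^W$, (iii) follows from (\ref{hlim}) and Lemma \ref{L2}(b).

\emph{Step} (2) It remains to show that, for an arbitrary scheme, (ii) holds almost surely on $E=\Omega^+\cap\{\mathcal E_n\to0\}$. First, $B_n\to\infty$ in probability on $E$. Indeed, if the path has a jump of size $x$, then $N_n\ge|x/2|^p$, so $B_n=N_n/\mathcal E_n\to\infty$. If the path is continuous, we use $B_n\ge B_n(2)/\max_i|\Delta_i^nX|^{2-p}$ and the convergence in probability of $B_n(2)$ to $[X,X]_1$.

Replacing $s_i^n$ by $s_i^n1_{\{s_i^n\le\Lambda\}}$ and letting $\Lambda\to\infty$ at the end, we may assume that $s_i^n\le\Lambda$. Put
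\[
T_n=m_p\sum_is_i^p,\qquad \widetilde B_n=\sum_is_i^p|W_1^{n,i}|^p,\qquad
\widetilde B_n'=\sum_is_i^p\sum_{j=1}^k|W^{n,i}_{j/k}-W^{n,i}_{(j-1)/k}|^p .
\]
Both $\widetilde B_n-T_n$ and $\widetilde B'_n-k^{1-q}T_n$ are martingale sums whose conditional variances add up to at most $K\Lambda^pT_n$. The Dubins--Savage inequality \cite{DS} states that a martingale sum exceeds $t$ plus $\alpha$ times the sum of its conditional variances with probability at most $1/(1+\alpha t)$.

Fix a small $\gamma>0$, a number $t>0$ and a level $J$. Let $z=k^{(1-q)/2}$ and $t_n=tz^{n-J}$. Outside a set of probability $K\Lambda^p/(\gamma t)$, both martingale sums are bounded in absolute value by $\gamma T_n+t_n$, for all $n\ge J$. Then (\ref{elem}) gives
\[
|B_n-T_n|+|B_{n+1}-k^{1-q}T_n|\le K\gamma T_n+Kt_n+K_\gamma\mathcal E_nB_n .
\]
If $t_n\le\gamma B_n$ and $K_\gamma\mathcal E_n\le\gamma$, it follows that $|S_{n+1}-k^{1-q}|\le K\gamma$. In particular $S_{n+1}\ge z$, so $t_{n+1}\le\gamma B_{n+1}$. By induction, $|S_n-k^{1-q}|\le K\gamma$ for all $n>J$, provided that $t\le\gamma B_J$ and $K_\gamma\sup_{n\ge J}\mathcal E_n\le\gamma$. The probability that these two conditions fail on $E$ tends to $0$ as $J\to\infty$. We conclude by letting $J\to\infty$, then $t\to\infty$, then $\gamma\to0$.
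\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $A=1$ and the scheme of Proposition \ref{P1}. It is enough to consider $m$ larger than a constant depending on $(p,k)$. Outside a set of probability $Km^3/L^2$, we have $R_l\le L/m$ for all $l$ in the window $|l-n|\le m$. We work on this event, intersected with $C_{n,m}$.

In the window, $B_l\ge L\ge mR_l$. So (\ref{key2}) gives $1/K\le g_l/h_l\le K$ and $R_l\le KQ_l/m$. The definition of $C_{n,m}$ gives $\log(g_l/g_{l'})\le K/m$ whenever $l<l'$ are in the window. Hence $\log(h_{n-m}/h_{n+m})\le K$, and the $e_l$ of the window add up to at most $K$, by Lemma \ref{L2}(c). We can therefore find $j\in[n-m,n-m/2]$ and $j'\in[n+m/2,n+m]$ with $e_j+e_{j'}\le K/m$.

Let $\omega(x)=\inf_{\eps>0}(\eps+K_\eps x)$, with $K_\eps$ as in (\ref{key}), so that $\omega(0+)=0$. At the levels $j$ and $j'$, (\ref{key}) gives $|g/h-1|\le K\omega(K/m)$. Consequently $\log(h_j/h_{j'})\le K/m+K\omega(K/m)$, and Lemma \ref{L2}(c) yields
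\[
e_n\le K\bigl(1/m+\omega(K/m)+k^{(1-p)m/2}\bigr).
\]
This bound is deterministic and tends to $0$. By (\ref{key}), (\ref{key2}) and Lemma \ref{L2}(a), the variable $\mathcal E_n+\eta_n+\Gamma_n$ has such a bound too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Multiply the $R_l$ of Proposition \ref{P1} by a large constant. By (\ref{key2}), the condition $R_l\le B_l$ then implies $1/K\le g_l/h_l\le K$. Thus $\sum_{l=j+1}^{j'}\delta_l$ differs from $\log(h_j/h_{j'})$ by at most $K$. By Lemma \ref{L2}(a),
\[
\log\frac{h_j}{h_{j'}}\le\sum_{l=j+1}^{j'}\frac{D_l}{h_l}\le K\sum_{l=j+1}^{j'}\eta_l .
\]
On the other hand $\eta_l+\Gamma_l\le K(e_l+R_l/B_l)$. By Lemma \ref{L2}(c), the sum of these terms is at most $K+K\log(h_j/h_{j'})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By localization we may assume that $X\in\mathcal S(A)$. Then $R_l=O(l)$ almost surely. So Theorem \ref{T3} applies for all large $j$ and all $j'>j$, as soon as $B_l$ grows geometrically.

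On $\Omega^W$, Theorem \ref{T1} and (\ref{hlim}) show that $g_n$ has a positive limit, so $\sum\delta_l$ converges. If $\sum\delta_l$ converges, Theorem \ref{T3} gives $\sum(\eta_l+\Gamma_l)<\infty$. This in turn implies $\sum D_l/h_l<\infty$, hence $\lim h_n>0$, which means that we are in $\Omega^W$. For (b), the averages of the $\delta_l$ converge to $p(2-\beta)(\log k)/(2\beta)$, and we divide the inequalities of Theorem \ref{T3} by $j'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Clearly (iii) implies (i). The function $p\mapsto\log B_n(p)$ is convex, and $B_n(2)^q\le B_n(p)\le k^{n(1-q)}B_n(2)^q$. Since $B_n(2)\to[X,X]_1$ almost surely along a subsequence, (i) implies (ii).

Assume (ii). At each rational point of $(0,2)$ choose a supporting line $p\mapsto d-\alpha p$ of $\tau$. The bounds in (ii) give $0\le d\le1\wedge2\alpha$. Arrange these lines in a sequence $(d_l,\alpha_l)$ in which each of them recurs with bounded gaps, and put
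\[
J_l=\lceil k^{d_ll}/l^2\rceil,\qquad b_l=k^{-\alpha_ll-\sqrt l}.
\]
Starting from a large $l_0$, place side by side in $(0,1]$ a block of $J_l$ consecutive cells of level $l$, for each $l\ge l_0$. In each cell of block $l$, let $X$ move as an independent copy of $b_lZ$, with time rescaled, and let $X$ be constant outside the blocks. Here $Z$ is one of the following two martingales on $[0,1]$:
\begin{itemize}
\item[--] a compound Poisson process with rate $1$ and symmetric jumps $\pm1$;
\item[--] $Z_t=W_{\pi((0,t])}$, where $\pi$ is the law of $\sum_{j\ge0}\xi_jk^{-2^j}$ and the $\xi_j$ are independent and uniform on $\{0,1\}$.
\end{itemize}
The measure $\pi$ has no atoms and charges at most $2m$ cells of level $m\ge1$. In both cases $\E Z_1^2=1$ and $\E\sum_i|\Delta_i^mZ|^p\le2(m+1)$. Since $J_lb_l^2\le2k^{-2\sqrt l}$, we obtain a square-integrable martingale of the required type, with $\PP(\Omega^+)=1$.

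By convexity it is enough to find the signature at rational $p$. For independent symmetric variables, $\E|\sum x_l|^p\le\sum\E|x_l|^p$, so we can bound $\E B_n$ block by block. A block $l\le n$ contributes at most $2(n+1)J_lb_l^p\le4(n+1)k^{n\tau(p)-p\sqrt l}$. A block $l>n$ meets at most $J_lk^{n-l}+2$ cells of level $n$. By H\"older's inequality it contributes at most
\[
(J_lk^{n-l}+2)^{1-q}(J_lb_l^2)^q\le k^{(n-l)(1-q)}J_lb_l^p+2(J_lb_l^2)^q\le Kk^{n\tau(p)-p\sqrt l},
\]
where we used $0\le\tau(p)\le1-q$. Hence $\E B_n\le K(n+1)k^{n\tau(p)}$, and $\limsup n^{-1}\log_kB_n\le\tau(p)$ almost surely.

For the lower bound, suppose first that $\tau(p)>0$, and let $(d,\alpha)$ be the line chosen at $p$, so that $d>0$. Along the levels $l$ where this line is used, $J_l$ grows geometrically. By Chebyshev's inequality and the Borel--Cantelli lemma, eventually
\[
B_l\ge\tfrac12J_lb_l^p\,\E|Z_1|^p=k^{l\tau(p)-o(l)} .
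\]
These levels have bounded gaps and $B_n\ge B_{n-1}/k$, so $\liminf n^{-1}\log_kB_n\ge\tau(p)$. If $\tau(p)=0$, we use $B_n\ge B_n(2)^q$ and the fact that $\liminf B_n(2)>0$ almost surely. In the first case this holds because the path has a jump. In the second it is L\'evy's theorem on the quadratic variation of Brownian motion along nested partitions.
\end{proof}

\end{document}
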